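# Two Phase Transitions in Interaction Screening for Binary Features With Many Classes

Claude

*Autonomous unpublished manuscript*

Huang, Li, and Wang (2014) call two categorical features interacting if they are dependent given the class label. They leave open how to screen when the number $K$ of classes diverges. For $p\to\infty$ binary features and known class probabilities of a common order, we determine the sample size needed to recover all interacting pairs. The answer holds up to constant factors, uniformly in $K$ and in the signal strength $\omega$. Its exponent in $K$ jumps twice as $\omega$ varies. Let $\omega$ be a fixed lower bound on the mean squared within-class covariance of interacting $\pm1$ features. Then the sample size is of order $\log p+K^{1-1/r}(\log p)^{1/r}$, where $r=2$ for $\omega>1/3$, $r=3$ for $1/16<\omega\le1/3$, and $r=4$ for $\omega\le1/16$. The same three phases occur, with other critical values, for Pearson's measure when the within-class frequencies are bounded away from 0 and 1. If the class probabilities are unknown and differ by a factor of at most $B$, the critical value $1/3$ becomes $B/(B+2)$.

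KEY WORDS: Conditional independence; Diverging number of classes; Minimax lower bound; Moment matching; Screening consistency.

## 1. INTRODUCTION

Feature screening, introduced by Fan and Lv (2008), reduces an ultrahigh dimensional problem by examining a few features at a time. Huang, Li, and Wang (2014), hereafter HLW, developed it for a categorical response and categorical predictors. They screen main effects by Pearson's chi-square statistic, and interactions by a sum of within-class chi-square statistics. Their theory keeps the number of classes $K$ fixed, and they name a diverging $K$ as an open problem. For main effects, diverging $K$ was later allowed by Cui, Li, and Zhong (2015), Ni and Fang (2016), and Pan, Wang, and Li (2016). This article concerns interactions.

The question arises naturally in the application of HLW, where advertising keywords are sorted into fine groups. The finer the groups, the fewer labeled keywords each contains. Once $K$ exceeds half the sample size $n$, some class has at most one observation, and the interaction statistic of HLW is undefined. We ask how far $K$ can grow before every procedure fails.

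For a single pair of features, this is a test of conditional independence in a $2\times2\times K$ table. The closest earlier work is Canonne et al. (2018). For unrestricted class probabilities and a small fixed distance from the null hypothesis, they showed that the optimal sample size is of order $K^{6/7}$. Their test uses the classes observed at least four times. Their lower bound uses two mixtures of tables that three observations cannot tell apart. Neykov, Balakrishnan, and Wasserman (2021) and Kim et al. (2024) developed this test further. Seyfried, Sen, and Tomamichel (2025) treated conditional mutual information. Diakonikolas et al. (2021) found the optimal dependence on the error probability for two-sample and unconditional independence tests.

We show that, for known class probabilities of a common order, four observations per class are needed only below a critical signal strength. Above it three suffice, and above a second critical strength two suffice. Accordingly, when $\log p=o(n)$, the largest tractable $K$ at a fixed signal strength is of order

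$$\frac{n^{4/3}}{(\log p)^{1/3}},\qquad \frac{n^{3/2}}{(\log p)^{1/2}},\qquad\text{or}\qquad\frac{n^2}{\log p}.$$

We characterize the critical strengths for a family of dependence measures, and we compute them in two cases. We also determine the sample size throughout both transitions. To our knowledge, these transitions have not been identified before.

Several of our tools are borrowed. The four-observation statistic and the weak-signal phase adapt the ideas of Canonne et al. (2018). Lower bounds from matching moments of rarely seen categories go back to Raskhodnikova et al. (2009) and Valiant (2011). The random-sign prior in Step 6 of Appendix A is that of Paninski (2008).

Section 2 gives the procedure and the main theorem. Section 3 works out three examples, and Section 4 lists what remains open. All proofs are in the appendices.

## 2. THE OPTIMAL SAMPLE SIZE FOR INTERACTION SCREENING

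### 2.1 Model and Notation

We observe $n$ independent copies of $(Y,X)$, where $Y\in\{1,\dots,K\}$, $X\in\{-1,1\}^p$, and $p\ge3$. Write $\pi_k=P(Y=k)$, $L=\log p$, and $x_+=\max(x,0)$.

A *table* is a distribution of $(U,V)\in\{-1,1\}^2$. We identify it with $\theta=(a,b,c)=(EU,EV,EUV)$, so that cell $(u,v)$ has probability $(1+ua+vb+uvc)/4$. Its covariance is $\delta=c-ab$, which vanishes exactly when $U$ and $V$ are independent. Fix $0<\tau\le1$, put $t=\tau^2$, and let $\Theta$ be the set of tables with $|a|,|b|\le\tau$. The choice $\tau=1$ imposes no restriction.

For a pair $e=(j_1,j_2)$ with $j_1<j_2$, let $\theta_{ek}$ be the table of $(X_{j_1},X_{j_2})$ given $Y=k$. Given a dependence measure $\phi$ on $\Theta$, define

$$\Gamma_e=\sum_{k=1}^K\pi_k\phi(\theta_{ek}),\qquad \mathcal I_T=\{e:\Gamma_e>0\}.$$

We use the following conditions.

- (A1) (*Class Probabilities*) $\max_k\pi_k\le B\min_k\pi_k$ for a constant $B\ge1$.
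- (A2) (*Dependence Measure*) The function $\phi:\Theta\to[0,1]$ is continuous, and $\phi(0,0,1)=1$. It is unchanged by reversing the sign of $U$ or $V$ and by exchanging them. Moreover, $A^{-1}\delta^2\le\phi\le A\delta^2$ for a constant $A$.
- (A3) (*Signal Strength*) Every $\theta_{ek}$ lies in $\Theta$, and $\Gamma_e\ge\omega$ for all $e\in\mathcal I_T$, where $0<\omega\le1$.

Condition (A1) is the analog, for diverging $K$, of the condition of HLW on response probabilities. Condition (A2) holds for $\phi=\delta^2$. If $\tau<1$, it also holds for Pearson's measure and for mutual information in bits. Under (A2), $\mathcal I_T$ is the interaction set of HLW. We assume no sparsity and place no other restriction on the dependence among features. Let $\mathcal P(\pi,\omega)$ be the set of laws that have class probabilities $\pi$ and satisfy (A3).

### 2.2 Critical Signal Strengths

Consider the polynomials

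$$G_1=c^2-\frac t2(a^2+b^2),\qquad G_2=t(a^2+b^2)-t^2-c^2,\qquad G_3=c^2-abc,\qquad G_4=-G_3.$$

Their degrees are $d_1=d_2=2$ and $d_3=d_4=3$. If $\theta\in\Theta$ and $c=ab$, then

$$G_1=-\tfrac12\{a^2(t-b^2)+b^2(t-a^2)\}\le0,\qquad G_2=-(t-a^2)(t-b^2)\le0,\qquad G_3=G_4=0.$$

The first two inequalities are the bounds of McCormick (1976) for a product. Thus a positive average of some $G_i$ over the classes reveals an interaction, and $G_i$ can be estimated from only $d_i$ observations of a class.

A *prior* is a probability measure $\mu$ on $\Theta$. We write $\mu(f)=\int f\,d\mu$. The strongest signals that escape these inequalities are

$$\omega_r=\max\{\mu(\phi):\ \mu(G_i)\le0\text{ for all }i\text{ with }d_i\le r\},\qquad r=2,3.\tag{2.1}$$

The maxima exist by compactness. Put $\omega_1=1$, and $\omega_r=0$ for $r\ge4$. Then $\omega_1\ge\omega_2\ge\omega_3>0$; the last inequality is proved in Appendix A.

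### 2.3 A Screening Procedure

Draw $N$ from the Poisson distribution with mean $n/2$, and keep the first $\min(N,n)$ observations. Let $N_k$ be the number kept from class $k$. Fix a pair $e$, and write $(U_l,V_l)$ for its $l$th observation in class $k$.

If $N_k\ge d_i$, define $\widehat G_{ik}$ by replacing $a^2$, $b^2$, $c^2$, and $abc$ in $G_i$ with $U_1U_2$, $V_1V_2$, $U_1V_1U_2V_2$, and $U_1V_2U_3V_3$. This estimator is unbiased for $G_i(\theta_{ek})$, and $|\widehat G_{ik}|\le4$. Given working probabilities $\pi^0$ that satisfy (A1), set

$$T_{ei}=\sum_{k:N_k\ge d_i}\frac{\pi_k^0\,\widehat G_{ik}}{P\{\mathrm{Poisson}(n\pi_k^0/2)\ge d_i\}}.$$

Next, put $m_k=\lfloor N_k/4\rfloor$ and $h_{kl}=U_{2l}(V_{2l}-V_{2l-1})/2$. Define

$$W_e=\sum_{k:m_k\ge1}\frac1{m_k}\Big(\sum_{l=1}^{m_k}h_{kl}\Big)\Big(\sum_{l=m_k+1}^{2m_k}h_{kl}\Big),\qquad J=\#\{k:N_k\ge4\}.$$

Write $M_r=n^r/K^{r-1}$. For $n\le K$, this is the order of the expected number of classes observed $r$ times. The estimator $\widehat{\mathcal I}$ includes $e$ if

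$$W_e>24L+5\sqrt{JL},\tag{2.2}$$

or if $n\le K$ and

$$T_{ei}>C_0\big(\sqrt{L/M_{d_i}}+L/M_{d_i}\big)\quad\text{for some }1\le i\le4.\tag{2.3}$$

Here $C_0$ is a sufficiently large constant depending only on $B$. The procedure uses neither $\omega$ nor $\phi$.

### 2.4 Theoretical Properties

With the convention $1/0=\infty$, define

$$n^*=\frac{L+\sqrt{KL}}{\omega}+\min\left\{\frac{K^{1/2}L^{1/2}}{(\omega-\omega_2)_+},\ \frac{K^{2/3}L^{1/3}}{(\omega-\omega_3)_+^{2/3}},\ \frac{K^{3/4}L^{1/4}}{\omega^{1/2}}\right\}.\tag{2.4}$$

**Theorem 1.** (Optimal Sample Size) Assume (A1) and (A2). There is a constant $C$, depending only on $B$, $\tau$, and $\phi$, such that the following hold for all $n,K,p$, and $\omega$.

(a) If $n\ge Cn^*$, the procedure with $\pi^0=\pi$ satisfies $P(\widehat{\mathcal I}=\mathcal I_T)\ge1-7/p$ for every law in $\mathcal P(\pi,\omega)$.

(b) For every estimator $\widetilde{\mathcal I}$, possibly randomized, there is a law in $\mathcal P(\pi,\omega)$ with exactly one interacting pair such that

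$$P\big(\mathcal I_T\subset\widetilde{\mathcal I},\ |\widetilde{\mathcal I}|\le\sqrt p\big)\le C\Big(\frac n{n^*}+\frac1{\log p}\Big).$$

When $p\to\infty$ and $n=o(n^*)$, part (b) excludes exact recovery. It also excludes sure screening with a list of $\sqrt p$ pairs.

*Remark 1.* Fix $\omega$, and let $r$ be the smallest index with $\omega>\omega_r$. Considering $K\ge L$ and $K<L$ separately shows that $n^*\asymp L+K^{1-1/r}L^{1/r}$. Suppose that $\log p\asymp n^\xi$ with $0<\xi<1$, as HLW allow, and that $K\asymp n^\zeta$. Then uniformly consistent recovery is possible for $\zeta<(r-\xi)/(r-1)$ and impossible for $\zeta>(r-\xi)/(r-1)$.

## 3. EXAMPLES

### 3.1 Example 1: The Covariance Measure

HLW state their signal condition for main effects in terms of squared covariances. The corresponding choice for interactions is $\phi=\delta^2$, which needs no restriction on the tables.

**Theorem 2.** (Critical Covariances) If $\tau=1$ and $\phi=\delta^2$, then $\omega_2=1/3$ and $\omega_3=1/16$.

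Table 1 gives least favorable priors. In each row, $r$ observations from one class have the same distribution under the two priors. The right column is obtained from the middle one by Step 2 of Appendix A.

Table 1. Least favorable priors for Example 1; all random choices are uniform

| $r$ | Interaction, with $\mu(\delta^2)=\omega_r$ | No interaction |
|---|---|---|
| 2 | Two random cells receive mass $1/2$ each. | With probability $1/3$, a random cell receives all the mass. Otherwise the table is uniform. |
| 3 | A random cell receives $1/2$, the diagonally opposite cell $0$, and the others $1/4$ each. | With probability $1/2$, the table is uniform on a random row or column. Otherwise it is uniform. |

By Theorems 1 and 2, the smallest recoverable signal has two long plateaus as $p\to\infty$. It tends to $1/3$ throughout the range $K^{1/2}L^{1/2}\ll n\ll K^{2/3}L^{1/3}$. It tends to $1/16$ throughout the range $K^{2/3}L^{1/3}\ll n\ll K^{3/4}L^{1/4}$.

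*Remark 2.* These examples involve neither rare features nor missing main effects. The main-effect measure of HLW is $\Delta_j=\mathrm{var}\{E(X_j|Y)\}/\mathrm{var}(X_j)$. Draw the tables independently over classes from a row of Table 1, and suppose that $\log p=o(K)$. By Hoeffding's inequality, uniformly in $j$ and in probability, $P(X_j=1)\to1/2$, and $\Delta_j$ tends to $1/3$ in the first row and to $1/4$ in the second. Restricting the search to features with main effects therefore removes no pair.

### 3.2 Example 2: Pearson's Chi-Square Measure

The Pearson measure of a table is its squared correlation, $\phi=\delta^2/\{(1-a^2)(1-b^2)\}$. For equally likely classes, $\Gamma_e=\Omega_e/K$, where $\Omega_e$ is the interaction measure of HLW.

**Theorem 3.** (Critical Correlations) For the Pearson measure and every $0<\tau<1$, we have $0<\omega_3<\omega_2<1$, so all three phases occur. If $\tau\le\sqrt2-1$, then

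$$\omega_2=\frac{4\tau^4}{(1-\tau^2)^2},\qquad\omega_3=\frac{\tau^4}{2(1-\tau^2)^2}.$$

For instance, $\tau=0.4$ means that all within-class frequencies lie in $[0.3,0.7]$. The transitions then occur at root mean square correlations of about $0.381$ and $0.135$.

The restriction $\tau<1$ is needed. Let two features be constant in each class, apart from exceptions of probability $\varepsilon$. Coinciding exceptions give $\Gamma_e=1$, and independent exceptions give $\Gamma_e=0$. For fixed $n$, the two sample distributions merge as $\varepsilon\to0$.

### 3.3 Example 3: Unknown Class Probabilities

Among classes observed twice, the more probable ones are overrepresented. If the probabilities are unknown, these classes can mask an interaction in the others. Put

$$\kappa=B-\frac1B,\qquad\gamma_B=\frac{1/16+\kappa B}{1+\kappa(B+2)}.$$

As a weighted mean of $1/16$ and $B/(B+2)$, this number satisfies $1/16\le\gamma_B<B/(B+2)$.

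**Theorem 4.** (Cost of Unknown Imbalance) Let $\tau=1$ and $\phi=\delta^2$, and fix $B\ge1$. Fix $\omega$ in one of the following ranges, and define $r$ accordingly:

$$r=2\ \text{ if }\ \omega>\frac B{B+2};\qquad r=3\ \text{ if }\ \gamma_B<\omega<\frac B{B+2};\qquad r=4\ \text{ if }\ \omega\le\frac1{16}.$$

Replace $\mathcal P(\pi,\omega)$ by its union over all $\pi$ satisfying (A1). Then both parts of Theorem 1 hold with $n^*=L+K^{1-1/r}L^{1/r}$, with $\pi_k^0=1/K$, and with $C$ depending only on $B$ and $\omega$.

Thus all three phases survive any bounded imbalance, and the upper transition lies exactly at $B/(B+2)$.

## 4. CONCLUDING REMARKS

Three questions remain. First, for unknown class probabilities and $B>1$, we have not determined the rate when $1/16<\omega\le\gamma_B$ or $\omega=B/(B+2)$. Second, our sample sizes are optimal only up to constant factors. The thresholds (2.2) and (2.3) were chosen for the proofs and have not been tuned numerically. Third, predictors with more than two levels lead to larger moment problems than (2.1), which we have not solved.

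## APPENDIX A: PROOF OF THEOREM 1

The proof has seven steps. Steps 1 and 2 study the moment problem (2.1). Steps 3 and 4 prove part (a), and Steps 5–7 prove part (b).

Constants $C$ depend only on $B,\tau,\phi$ and may change from line to line. For a prior $\mu$, let $\mu^{(m)}$ be the law of $m$ observations that are independent given a common table $\theta\sim\mu$. Call a prior *null* if it is supported on $\{\delta=0\}$. Write (2.4) as $n^*=R_0+\min(R_2,R_3,R_4)$, so that

$$M_r(\omega-\omega_r)_+^2=L(n/R_r)^r,\qquad r=2,3,4.\tag{A.1}$$

*Step 1.* We show that $\omega_3>0$, and that every prior $\mu$ satisfies

$$\mu(\phi)\le\omega_r+C\max_{i:d_i\le r}\mu(G_i)_+,\qquad r=2,3.\tag{A.2}$$

The table $(\tau/\sqrt2,\tau/\sqrt2,t/2)$ has four positive cells, and $G_1=G_2=-t^2/4$ there. Moving $c$ slightly up and down gives tables $\theta_+,\theta_-\in\Theta$ at which $G_1,G_2\le-t^2/8$, with $G_3(\theta_-)<0<G_3(\theta_+)$. Some mixture of them gives $G_3$ mean zero. Since $\phi(\theta_\pm)>0$, it follows that $\omega_3>0$.

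Let $\varepsilon$ be the maximum in (A.2). The case $\varepsilon=0$ is immediate. Otherwise, for a large enough constant $C$, there is a prior $\rho$ on $\{\theta_+,\theta_-\}$ such that $\mu(G_i)+C\varepsilon\rho(G_i)\le0$ whenever $d_i\le r$. For $r=3$, choose it so that $\rho(G_3)=-\mu(G_3)/(C\varepsilon)$. Then $(\mu+C\varepsilon\rho)/(1+C\varepsilon)$ is feasible in (2.1). Hence $\mu(\phi)\le(1+C\varepsilon)\omega_r$, which gives (A.2).

*Step 2.* For $1\le r\le4$, we construct a prior $\mu_r$ and a null prior $\nu_r$ such that

$$\mu_r(\phi)=\omega_r,\qquad\mu_r^{(m)}=\nu_r^{(m)}\ \ (m\le r),\qquad\min_z\nu_r^{(m)}(z)\ge C^{-m}\ \ (m\ge1).\tag{A.3}$$

Let $\nu_1=\nu_4=\mu_4$ be the point mass at $(0,0,0)$, and let $\mu_1$ be uniform on $(0,0,\pm1)$.

For $r=2,3$, take a maximizer in (2.1) and average it over the symmetries in (A2). These preserve $\phi$ and every $G_i$, so the result $\mu_r$ is again a maximizer. By symmetry, the only nonconstant monomials of degree at most three that can have nonzero mean are $a^2$, $b^2$, $c^2$, and $abc$. Write $u=\mu_r(a^2)=\mu_r(b^2)$ and $w=\mu_r(c^2)$.

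Under $\nu_r$, let $(a^2,b^2)$ equal $(t,t)$, $(t,0)$, $(0,t)$, and $(0,0)$ with probabilities

$$\frac w{t^2},\qquad\frac ut-\frac w{t^2},\qquad\frac ut-\frac w{t^2},\qquad1-\frac{2u}t+\frac w{t^2}.$$

These are nonnegative because $\mu_r(G_1)\le0$ and $\mu_r(G_2)\le0$. Give $a$ and $b$ independent fair signs, and put $c=ab$. Then $\nu_r(a^2)=\nu_r(b^2)=u$ and $\nu_r(c^2)=\nu_r(abc)=w$. For $r=3$, the constraint $\mu_3(G_3)=0$ gives $\mu_3(abc)=w$ as well. So all moments of degree at most $r$ agree. Cell probabilities are affine in $\theta$, and therefore $\mu_r^{(m)}=\nu_r^{(m)}$ for $m\le r$.

If $\delta\ne0$, two observations differ in both coordinates with positive probability. Since $\omega_r>0$, this event has positive probability under $\mu_r^{(2)}=\nu_r^{(2)}$. A table with $\delta=0$ permits it only if all four cells are positive. Hence $\nu_r$ has an atom with four positive cells, which gives the last part of (A.3).

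If $\omega_2=\omega_3$, we choose $(\mu_2,\nu_2)=(\mu_3,\nu_3)$.

*Step 3.* We analyze rule (2.2). We may assume $n\ge6L$, so that $P(N>n)\le e^{-n/6}\le1/p$. At this cost, we treat the procedure as using exactly $N$ observations. The classes are then independent, and $N_k$ is Poisson with mean $n\pi_k/2$.

Fix $e$, write $\delta_k$ for the covariance of $\theta_{ek}$, and condition on the class counts. The $h_{kl}$ are independent, lie in $[-1,1]$, and have mean $\delta_k/2$. So the $k$th summand of $W_e$ is $(g+Z)(g+Z')$, where $g=\sqrt{m_k}\,\delta_k/2$ and $Z,Z'$ are independent and identically distributed. Hoeffding's lemma gives $Ee^{sZ}\le e^{s^2/2}$. Integrating this bound against a normal density in $s$ gives $Ee^{vZ^2}\le(1-2v)^{-1/2}$ for $0\le v<1/2$.

For $|s|\le1/4$, integrate out $Z'$ and apply the Cauchy–Schwarz inequality:

$$Ee^{s\{(g+Z)(g+Z')-g^2\}}\le e^{s^2g^2}Ee^{sgZ+s^2Z^2}\le e^{2s^2g^2}(1-4s^2)^{-1/4}\le e^{2s^2(g^2+1)}.$$

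Put $D=\sum_km_k\delta_k^2/4$. Then $Ee^{s(W_e-D)}\le e^{2s^2(D+J)}$, still conditionally on the counts. Taking $|s|=\min[1/4,\{3L/(2D+2J)\}^{1/2}]$ gives, for either sign,

$$P\big\{\pm(W_e-D)>24L+5\sqrt{(D+J)L}\big\}\le p^{-3}.\tag{A.4}$$

A pair outside $\mathcal I_T$ has $D=0$, so it satisfies (2.2) with probability at most $p^{-3}$. For a pair in $\mathcal I_T$, note that $5\sqrt{DL}\le D/2+25L/2$. Outside the lower-tail event in (A.4), the pair therefore satisfies (2.2) whenever $D>121L+20\sqrt{JL}$.

It remains to bound $D$ and $J$. For a Poisson variable $N'$ with mean $x$, the function $-\log Ee^{-\lfloor N'/4\rfloor}$ is continuous and positive on $x>0$. It is asymptotic to $(1-e^{-1})x^4/24$ at zero, and it is at least $(1-e^{-1/4})x-1$. Hence it is at least $\min(x,x^4)/C$.

For $e\in\mathcal I_T$, conditions (A1)–(A3) give $\sum_k\delta_k^2\ge K\omega/(AB)$. By Jensen's inequality,

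$$Ee^{-D}\le\prod_k(Ee^{-m_k})^{\delta_k^2/4}\le\exp\{-\omega\min(n,M_4)/C\}.$$

Thus $D\ge\omega\min(n,M_4)/C-3L$ except with probability $p^{-3}$. Also, $EJ\le C\min(K,M_4)$ and $Ee^J\le e^{2EJ}$. So $J\le C\min(K,M_4)+L$ except with probability $1/p$. Outside these exceptional events, rule (2.2) selects exactly $\mathcal I_T$ if

$$n\ge K\text{ and }n\ge CR_0,\qquad\text{or}\qquad n\le K\text{ and }n\ge CR_4.\tag{A.5}$$

*Step 4.* We analyze rule (2.3), so let $n\le K$. We use the bounds

$$e^{-x}x^d/d!\le P\{\mathrm{Poisson}(x)\ge d\}\le x^d/d!.\tag{A.6}$$

The statistic $T_{ei}$ is a sum of $K$ independent terms. By (A.6) and (A1), each term is bounded by $C/M_{d_i}$, and the variances sum to at most $C/M_{d_i}$. These constants depend only on $B$. By Bernstein's inequality, we can choose $C_0$ so that

$$P\big\{|T_{ei}-ET_{ei}|>C_0(\sqrt{L/M_{d_i}}+L/M_{d_i})\big\}\le2p^{-3}.\tag{A.7}$$

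A pair outside $\mathcal I_T$ has $ET_{ei}\le0$, so outside the events in (A.7) it does not satisfy (2.3). Nothing so far requires $\pi^0=\pi$.

Now let $\pi^0=\pi$, so that $ET_{ei}=\sum_k\pi_kG_i(\theta_{ek})$. Suppose that $n\ge C'R_r$ for $r=2$ or $3$. For $e\in\mathcal I_T$, apply (A.2) to the prior with mass $\pi_k$ at $\theta_{ek}$. It yields an $i$ with $d_i\le r$ and $ET_{ei}\ge(\omega-\omega_r)/C$. By (A.1),

$$L/M_{d_i}\le L/M_r\le(C')^{-r}(\omega-\omega_r)^2.$$

For large $C'$, the mean $ET_{ei}$ thus exceeds twice the threshold in (2.3), and $e$ is selected.

This case and (A.5) cover all $n\ge Cn^*$. The exceptional probabilities total at most $2/p+10p^{-3}\binom p2\le7/p$. Part (a) follows.

*Step 5.* We reduce part (b) to a bound on the Kullback–Leibler divergence $\mathrm{KL}$. By enlarging $C$, we may assume $p\ge81$ and $\eta=n/n^*\le1/2$.

Split the features into $q=\lfloor p/2\rfloor$ disjoint pairs $e_1,\dots,e_q$, mutually independent given $Y$. A leftover feature is an independent fair sign. Take a prior $\mu$ and a null prior $\nu$. Let $Q_0$ be the law of the sample when the tables of these pairs are drawn independently from $\nu$ in every class. Define $Q_\ell$ in the same way, except that the tables of $e_\ell$ are drawn from $\mu$.

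Let $n_k$ be the size of class $k$ in the full sample. Conditioning on the labels gives

$$\mathcal K:=\mathrm{KL}(Q_\ell\|Q_0)=E\sum_k\mathrm{KL}(\mu^{(n_k)}\|\nu^{(n_k)}).\tag{A.8}$$

Let $F_\ell=\{e_\ell\in\widetilde{\mathcal I},\ |\widetilde{\mathcal I}|\le\sqrt p\}$. Since $\sum_\ell Q_0(F_\ell)\le\sqrt p$, some $\ell$ has $Q_0(F_\ell)\le3/\sqrt p\le p^{-1/4}$. The data processing inequality gives

$$\mathcal K\ge Q_\ell(F_\ell)\log\{1/Q_0(F_\ell)\}-\log2,$$

so $Q_\ell(F_\ell)\le4(\mathcal K+1)/L$.

Suppose that $\Gamma_{e_\ell}\ge\omega$ with prior probability at least $1/2$. Then some law in $\mathcal P(\pi,\omega)$ has $\mathcal I_T=\{e_\ell\}$ and $P(F_\ell)\le8(\mathcal K+1)/L$. It therefore suffices to find such priors with $\mathcal K\le C(\eta L+1)$.

*Step 6.* Suppose that $n\le2\eta R_0$. By (A2), there is a $c$ with $\phi(0,0,c)=\omega$ and $c^2\le A\omega$. Let $\mu$ be uniform on $(0,0,\pm c)$, and let $\nu=\nu_1$. Then $\Gamma_{e_\ell}=\omega$ surely. The chi-square divergence satisfies

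$$1+\chi^2(\mu^{(m)}\|\nu^{(m)})=\frac{(1+c^2)^m+(1-c^2)^m}2\le\exp\Big[\min\Big\{mc^2,\binom m2c^4\Big\}\Big],$$

where we used $\binom m{2i}\le\binom m2^i/i!$. Since $\mathrm{KL}\le\log(1+\chi^2)$, equation (A.8) gives

$$\mathcal K\le C\min(n\omega,\ n^2\omega^2/K)\le C\eta L.$$

The last inequality holds because $n\omega\le4\eta\max(L,\sqrt{KL})$.

*Step 7.* Suppose that $n>2\eta R_0$. Then $n\le2\eta\min(R_2,R_3,R_4)$. Since $R_4^2\le KR_0$, we have $n^2\le4\eta^2KR_0\le Kn$, so $n\le K$.

Put $\omega'=\min(1,\omega+\sqrt{B/K})$. Choose $r\in\{2,3,4\}$ with $\omega_r<\omega'\le\omega_{r-1}$, and define

$$\varepsilon=\frac{\omega'-\omega_r}{\omega_{r-1}-\omega_r},\qquad\mu=(1-\varepsilon)\mu_r+\varepsilon\mu_{r-1},\qquad\nu=(1-\varepsilon)\nu_r+\varepsilon\nu_{r-1}.$$

Then $\Gamma_{e_\ell}$ has mean $\omega'$ and variance at most $B/(4K)$. If $\omega'=1$, it equals 1 almost surely. Otherwise, Chebyshev's inequality gives $\Gamma_{e_\ell}\ge\omega$ with probability at least $3/4$.

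We claim that, for every $m\ge1$,

$$\|\mu^{(m)}-\nu^{(m)}\|_1\le C(\omega'-\omega_m)_+.$$

There are three cases.

- If $m<r$, the left side is zero.
- If $m\ge r$ and $\omega_m=\omega_r$, the choices in Step 2 give $\mu_r^{(m)}=\nu_r^{(m)}$. The left side is then at most $2\varepsilon$.
- If $\omega_m<\omega_r$, the left side is at most $2\le2(\omega'-\omega_m)/(\omega_r-\omega_m)$.

The claim and the last part of (A.3) bound the chi-square divergence, and hence $\mathrm{KL}(\mu^{(m)}\|\nu^{(m)})$, by $C^m(\omega'-\omega_m)_+^2$. Also, $P(n_k=m)\le(Bn/K)^m/m!$. Since $n\le K$ and $\omega_m=0$ for $m\ge4$, equation (A.8) gives

$$\mathcal K\le C\sum_{m=2}^4M_m(\omega'-\omega_m)_+^2\le C\sum_{m=2}^4\big\{L(n/R_m)^m+M_m/K\big\}\le C(\eta L+1).$$

Here we used (A.1) and $M_m\le K$. This proves part (b). ∎

## APPENDIX B: PROOF OF THEOREM 2

*Step 1.* Put $\sigma=1+2G_1-3\delta^2$. We show that every table satisfies

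$$\sigma\ge0,\qquad\sigma+G_3\ge0,\qquad\delta^2\le G_3+1/16.\tag{B.1}$$

The middle inequality is needed only in Appendix D.

For fixed $a$ and $b$, the function $\sigma$ is concave in $c$, and $\sigma+G_3$ is affine in $c$. So for the first two inequalities it suffices to consider tables with an empty cell. By symmetry, let this be the cell $(-1,-1)$. With $x=1-a$ and $y=1-b$, we then have $x,y\ge0$, $x+y\le2$, and

$$c=1-x-y,\qquad\delta=-xy,\qquad\sigma=c^2+2xy-3x^2y^2,\qquad G_3=-cxy.$$

Let $s=\sqrt{xy}\le1$. If $s\le1/2$, then $\sigma\ge2s^2-3s^4\ge0$. If $s>1/2$, then $|c|\ge2s-1$, and

$$\sigma\ge(2s-1)^2+2s^2-3s^4=(1-s)(1-3s+3s^2+3s^3)\ge0.$$

If $c\le0$, then $\sigma+G_3\ge\sigma\ge0$. If $c>0$, then $xy\le1/4$ and $\sigma+G_3\ge xy(2-3/4-1)\ge0$.

For the last inequality, take any table and assume $a,b\ge0$ by symmetry. Nonnegativity of the cell $(-1,-1)$ gives $-\delta\le(1-a)(1-b)$. Hence

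$$\delta^2-G_3=-ab\delta\le a(1-a)b(1-b)\le1/16.$$

*Step 2.* Integrating (B.1) against a feasible prior gives $\omega_2\le1/3$ and $\omega_3\le1/16$. The uniform prior on $(1,0,0)$, $(0,1,0)$, and $(0,0,1)$ has $\mu(G_1)=0$, $\mu(G_2)=-2/3$, and $\mu(\delta^2)=1/3$. The table $(1/2,1/2,0)$ has $G_1,G_2<0$, $G_3=0$, and $\delta^2=1/16$. So both bounds are attained. ∎

## APPENDIX C: PROOF OF THEOREM 3

*Step 1.* Appendix A gives $\omega_3>0$. If $\phi=1$, then $U=V$ or $U=-V$ almost surely, so $G_1\ge1-t^2>0$. No feasible prior is supported on such tables, and hence $\omega_2<1$.

*Step 2.* Let $\tau\le\sqrt2-1$. We have $\phi\le\delta^2/(1-t)^2$ and

$$\delta^2\le2c^2+2t^2\le2G_1+4t^2.$$

Since $a^2b^2\le t(a^2+b^2)/2=(G_2+t^2+c^2)/2$, we also have

$$\delta^2=2G_3+a^2b^2-c^2\le2G_3+G_2/2+t^2/2.$$

These inequalities bound $\omega_2$ and $\omega_3$ by the stated values. The first value is attained at $(\tau,\tau,-t)$, which is a table because $1-2\tau-t\ge0$, and at which $G_1=G_2=0$. The second is attained by the uniform prior on $(\tau,\tau,0)$ and $(0,0,0)$, for which $\mu(G_1)<0$ and $\mu(G_2)=\mu(G_3)=0$.

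*Step 3.* From now on, let $\tau>\sqrt2-1$, so that $1-t<5/6$. Put

$$\beta=\max\Big\{\frac16,\ \frac{4-3t}{28-27t}\Big\}<1.$$

We show that every table in $\Theta$ satisfies

$$\phi\le\beta+(1-\beta)G_3/(1-t),\tag{C.1}$$

which implies $\omega_3\le\beta$. Because $\phi\le1$, if (C.1) holds at a table with a smaller number in place of $\beta$, then it holds with $\beta$. By symmetry, assume $a\ge b\ge0$. The case $\delta=0$ is immediate.

Suppose that $\delta>0$. Then $0<c\le1-a+b$, so $\delta/c\le(1-a)(1+b)/(1-a+b)$. Since $G_3=c\delta$ and $(1-b)(1-a+b)\ge1-a$,

$$\phi\le\frac{G_3}{(1+a)(1-b)(1-a+b)}\le\frac{G_3}{1-t}.$$

This is (C.1) with $0$ in place of $\beta$.

Suppose that $\delta<0\le c$. With $m=\sqrt{ab}$, we have $|\delta|\le m^2$ and $|\delta|\le(1-a)(1-b)\le(1-m)^2$. Hence

$$\phi\le\frac{|\delta|}{(1+a)(1+b)}\le\frac{\min(m,1-m)^2}{(1+m)^2}\le\frac19.$$

Also, $c=m^2-|\delta|\le1-2|\delta|^{1/2}$, so $-G_3\le|\delta|(1-2|\delta|^{1/2})\le1/27$. The definition of $\beta$ gives $\beta-(1-\beta)/\{27(1-t)\}\ge1/9$, and (C.1) follows.

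Suppose finally that $c=-z<0$. Then $a+b\le1-z$, so $ab\le(1-z)^2/4$ and

$$(1-a^2)(1-b^2)=(1+ab)^2-(a+b)^2\ge(ab+z)(2+ab-z).$$

Therefore

$$\phi\le\frac{ab+z}{2+ab-z}\le\Big(\frac{1+z}{3-z}\Big)^2.$$

By convexity, $(1+z)/(3-z)$ is at most $1/3+8z/15$ on $[0,1/2]$ and at most $1/5+4z/5$ on $[1/2,1]$. By the Cauchy–Schwarz inequality, the square of either bound is at most $1/6+z^2$. Since $z^2\le G_3$ and $1-t<5/6$, we obtain (C.1) with $1/6$ in place of $\beta$.

*Step 4.* We show that $\omega_2>\beta$. Since $G_1+G_2\le0$ on $\Theta$, any prior with $\mu(G_1)=0$ is feasible for $\omega_2$. One such prior is the point mass at $(a,a,-\tau a)$ with $a=1/(2+\tau)\le\tau$. Another puts mass $t^2/(2-t^2)$ at $(\tau,\tau,1)$ and the rest at $(\tau,0,0)$. They give

$$\omega_2\ge\max\Big\{\Big(\frac{1+\tau}{3+\tau}\Big)^2,\ \frac{t^2}{2-t^2}\Big\}.$$

For $\tau\le2/3$, we have $\beta=1/6$, and the first term exceeds $(\sqrt2-1)^2>1/6$. For $2/3\le\tau\le4/5$, we have $\beta<1/5$, and the first term is at least $25/121>1/5$. For $\tau\ge4/5$, the second term exceeds $\beta$ because

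$$t^2(28-27t)-(4-3t)(2-t^2)=(1-t)(30t^2-2t-8)>0.$$

Thus $\omega_3<\omega_2$ in all cases. ∎

## APPENDIX D: PROOF OF THEOREM 4

Constants now depend only on $B$ and $\omega$.

*Step 1.* We prove the upper bound. The control of false selections in Appendix A holds for any $\pi^0$ satisfying (A1), and (A.5) does not involve $\pi^0$. In particular, (A.5) settles $r=4$. For any fixed $\varepsilon_0>0$, it also settles the case $n\ge\varepsilon_0K$, once $n/L$ exceeds a large constant. So let $r\in\{2,3\}$ and $n<\varepsilon_0K$, with $\varepsilon_0<1$ to be chosen.

Put $v_k=\pi_k/\min_l\pi_l\in[1,B]$. For $e\in\mathcal I_T$, define

$$S_2=\sum_k\pi_kv_kG_1(\theta_{ek}),\qquad S_3=\sum_k\pi_kv_k^2G_3(\theta_{ek}).$$

Let $\alpha=K\min_l\pi_l\in[1/B,1]$. By (A.6),

$$ET_{e1}=\alpha S_2+O(\varepsilon_0),\qquad ET_{e3}=\alpha^2S_3+O(\varepsilon_0).$$

For $1\le v\le B$, the definition of $\sigma$ and (B.1) give

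$$B+2vG_1-(B+2)\phi=v\sigma+(B-v)(1-\phi)+2(v-1)\phi\ge v\sigma\ge0,$$

$$v^2G_3\ge G_3-(v^2-1)\sigma\ge\phi-1/16-\kappa v\sigma.$$

Average the first inequality over the classes. Then add $\kappa$ times the first to the second, and average again. This yields

$$2S_2\ge(B+2)\omega-B,\qquad S_3+2\kappa S_2\ge\{1+\kappa(B+2)\}(\omega-\gamma_B).$$

For small enough $\varepsilon_0$, there is therefore an $i$ with $d_i\le r$ such that $ET_{ei}$ exceeds a positive constant. If $n\ge Cn^*$, then $M_{d_i}\ge M_r\ge C^rL$. For large $C$, the pair is selected outside the events in (A.7). The error probabilities add up as before.

*Step 2.* We prove the lower bound. Theorem 1(b) with equal class probabilities settles $r=2$ and $r=4$. It also settles $r=3$ if $K\le L$ or if $K$ is bounded, since then $n^*\asymp L$. So let $r=3$, let $K>L$ be large, and assume $\eta=n/n^*\le1/2$. Then $n\le K$ and $M_3\le(2\eta)^3L$.

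Independently for each class, choose the type *light* with probability $B^2/(B^2+2)$, and *heavy* otherwise. Give light classes weight $v_k=1$ and heavy classes weight $v_k=B$. Put $\pi_k=v_k/\sum_lv_l$, which satisfies (A1).

Use the disjoint pairs of Step 5 of Appendix A. Under $Q_0$, draw all tables from the null prior $\nu$ in the first row of Table 1, independently of the types. Under $Q_\ell$, change only the tables of $e_\ell$. Draw them uniformly from $(0,0,\pm1)$ in light classes, and uniformly from $(\pm1,0,0)$ and $(0,\pm1,0)$ in heavy classes. Then $\Gamma_{e_\ell}$ is the total probability of the light classes. By the law of large numbers, it tends to $B/(B+2)>\omega$. For large $K$, it thus exceeds $\omega$ with prior probability at least $1/2$.

Let $Q_0$ and $Q_\ell$ refer to the experiment in which, given the types, the class sizes are independent Poisson variables with means $\lambda v_k$, where $\lambda=2n/K$. Given the parameters, the total size is Poisson with mean at least $2n$. It is therefore at least $n$ with probability at least $1/2$. In that event, the first $n$ observations in a random order form an ordinary sample. So any estimator yields one for this experiment with at least half its success probability.

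In this experiment the classes are independent, and their sizes have the same law under $Q_0$ and $Q_\ell$. Given a class size $m$, the $q$ pairs are independent within that class, and only the law of $e_\ell$ differs. We bound its conditional divergence in three cases.

- For $m\le1$, the laws agree by sign symmetry.
- For $m=2$, the class is light with conditional probability $1/\{1+2e^{-(B-1)\lambda}\}=1/3+O(\lambda)$. Probability exactly $1/3$ gives the first row of Table 1, where the laws agree. Since $\nu^{(m)}(z)\ge(2/3)4^{-m}$ for every $z$, the divergence is $O(\lambda^2)$.
- For $m\ge3$, the same lower bound on $\nu^{(m)}$ shows that the divergence is at most $Cm$.

A class has size $m$ with probability at most $(B\lambda)^m/m!$, and $\lambda\le2$. Consequently,

$$\mathrm{KL}(Q_\ell\|Q_0)\le CK(\lambda^4+\lambda^3)\le CM_3\le C\eta L.$$

The argument following (A.8) now gives the lower bound. ∎

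## REFERENCES

Canonne, C. L., Diakonikolas, I., Kane, D. M., and Stewart, A. (2018), "Testing Conditional Independence of Discrete Distributions," in *Proceedings of the 50th ACM Symposium on Theory of Computing*. arXiv:1711.11560.

Cui, H., Li, R., and Zhong, W. (2015), "Model-Free Feature Screening for Ultrahigh Dimensional Discriminant Analysis," *Journal of the American Statistical Association*, 110, 630–641.

Diakonikolas, I., Gouleakis, T., Kane, D. M., Peebles, J., and Price, E. (2021), "Optimal Testing of Discrete Distributions With High Probability," in *Proceedings of the 53rd ACM Symposium on Theory of Computing*. arXiv:2009.06540.

Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space" (with discussion), *Journal of the Royal Statistical Society*, Series B, 70, 849–911.

Huang, D., Li, R., and Wang, H. (2014), "Feature Screening for Ultrahigh Dimensional Categorical Data With Applications," *Journal of Business & Economic Statistics*, 32, 237–244.

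Kim, I., Neykov, M., Balakrishnan, S., and Wasserman, L. (2024), "Conditional Independence Testing for Discrete Distributions: Beyond $\chi^2$- and $G$-Tests," *Electronic Journal of Statistics*, 18. arXiv:2308.05373.

McCormick, G. P. (1976), "Computability of Global Solutions to Factorable Nonconvex Programs: Part I. Convex Underestimating Problems," *Mathematical Programming*, 10, 147–175.

Neykov, M., Balakrishnan, S., and Wasserman, L. (2021), "Minimax Optimal Conditional Independence Testing," *The Annals of Statistics*, 49, 2151–2177.

Ni, L., and Fang, F. (2016), "Entropy-Based Model-Free Feature Screening for Ultrahigh-Dimensional Multiclass Classification," *Journal of Nonparametric Statistics*, 28, 515–530.

Pan, R., Wang, H., and Li, R. (2016), "Ultrahigh-Dimensional Multiclass Linear Discriminant Analysis by Pairwise Sure Independence Screening," *Journal of the American Statistical Association*, 111, 169–179.

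Paninski, L. (2008), "A Coincidence-Based Test for Uniformity Given Very Sparsely Sampled Discrete Data," *IEEE Transactions on Information Theory*, 54, 4750–4755.

Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. (2009), "Strong Lower Bounds for Approximating Distribution Support Size and the Distinct Elements Problem," *SIAM Journal on Computing*, 39, 813–842.

Seyfried, J., Sen, S., and Tomamichel, M. (2025), "Testing (Conditional) Mutual Information," in *Proceedings of the Conference on Learning Theory*. arXiv:2506.03894.

Valiant, P. (2011), "Testing Symmetric Properties of Distributions," *SIAM Journal on Computing*, 40, 1927–1968.
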